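# Sparse and Forgetful: exact guarantees for normalized Spectral Clustering in the Dynamic Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Spectral Clustering (SC) with the unregularized normalized Laplacian of a time-averaged adjacency matrix, in the Dynamic Stochastic Block Model (DSBM) with bounded expected degree $d$. Known guarantees treat sliding windows and exponential forgetting alike, and need the switching probability $\varepsilon_n$ to vanish at a logarithmic rate. We ask how fast the algorithm can afford to forget. We find the order of the stochastic error for every averaging window, and deduce a sharp threshold: the snapshots older than $\log n/(2d)$ must together outweigh the latest one by a diverging factor. This separates the two classical windows. We then compute the best spectral error over all windows. It has four regimes, passing from $\varepsilon_n^{1/4}$ to $\varepsilon_n^{1/5}$ with transitions at $\varepsilon_n\asymp(\log n)^{-6/5}$, $(\log n)^{-1}$ and $(\log n)^{-5/7}$. In particular, with a long enough memory, classical SC is consistent however slowly $\varepsilon_n$ tends to zero.

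## 1 Introduction

Many networks are observed as a stream of snapshots, each too sparse to reveal much on its own. A standard model for communities in such data is the DSBM [17], in which each node changes community according to a Markov chain and each snapshot is drawn from a Stochastic Block Model (SBM). A simple way to estimate the current communities is to average the past adjacency matrices and run SC on the normalized Laplacian of the result. The usual averages are a sliding window [14] and exponential forgetting [2].

The weights are normally chosen by balancing bias against variance, so attention goes to the *length* of the window. This paper shows that, in the sparse case, the normalized Laplacian is governed by the *tail* of the window, including snapshots too old to say anything about the current communities.

**Guarantees for Spectral Clustering.** Lei and Rinaldo [12] analysed static SC at logarithmic degree, and Pensky and Zhang [14] extended their analysis to the DSBM. Keriven and Vaiter [10] showed that smoothness in time can compensate for sparsity, and treated general weights and the normalized Laplacian. At bounded degree, their argument needs a window of length $r\gtrsim\log n$. It gives a spectral error $\varepsilon_n^{1/4}$ and a clustering error $\varepsilon_n^{1/2}$ when $\varepsilon_n\lesssim1/\log^2n$, and, after retuning, consistency when $\varepsilon_n=o(1/\log n)$. Lin and Lei [13] need the latter condition for a different estimator, which also handles heterophily. These results give sufficient conditions only.

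In static graphs, nodes of low degree are the known obstacle to concentration of the Laplacian [3, 5, 18]. The result closest to ours is due to Hoffman, Kahle and Paquette [9]: the nontrivial Laplacian eigenvalues of the giant component of an Erdős–Rényi graph start to concentrate at degree $\frac12\log n$. Our threshold for the sliding window is the counterpart of theirs. The obstacle can be removed by regularizing the matrix [1, 11], and dedicated algorithms exist for the sparse DSBM [4, 8]. Here the algorithm is left unchanged and only the weights vary.

**Contributions.**

- We determine the order of the stochastic error of the normalized Laplacian for every window, through an explicit functional of its tail (Theorem 1).
- We deduce a sharp threshold, below which the leading eigenvectors become orthogonal to the community contrasts (Theorem 2). The critical length of the exponential window is shorter than that of the sliding window by a factor $\log\log n$.
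- We compute the best spectral error over all windows, with matching upper and lower bounds (Theorem 3). The rate of [10] is attainable up to $\varepsilon_n\asymp(\log n)^{-6/5}$ and no further.
- We give a window for which the *clustering* rate of [10] holds even for constant $\varepsilon_n$ (Proposition 1).

**Outline.** Section 2 describes the model, and Section 3 introduces the relevant functionals of a window. Section 4 treats a given window, and Section 5 optimizes over windows. Proofs are in Section 6, with two technical results left to the Appendix.

## 2 Framework and notations

We fix $K\ge2$, $\tau\in(0,1)$ and $d>0$, and take $n$ large. The constants in $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ depend only on $K,\tau,d$, on the $k$-means approximation ratio, and on a parameter $\eta$ when one appears. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. "With high probability" (w.h.p.) means with probability tending to one.

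For a symmetric nonnegative matrix $M$ with row sums $D_i$, the normalized Laplacian is $L(M)_{ij}=M_{ij}/\sqrt{D_iD_j}$, with zero rows and columns at isolated nodes. It satisfies $\|L(M)\|\le1$.

**Dynamic SBM.** The labels $z_i^0\in[K]$ are independent and uniform. At each step, each node independently moves with probability $\varepsilon=\varepsilon_n\le\frac12$ to a uniformly chosen other community. Let $\Theta_s\in\{0,1\}^{n\times K}$ encode the labels at time $s$, and let
$$P_s=\alpha_n\Theta_s\big((1-\tau)\mathrm{Id}_K+\tau1_K1_K^\top\big)\Theta_s^\top,\qquad \alpha_n=\frac{Kd}{(1+(K-1)\tau)\,n}.$$
Given the labels, the snapshots $A_0,\dots,A_t$ have independent edges with probabilities $(P_s)_{ij}$ and no loops. We assume $t\le e^{n^{1/4}}$, and set
$$N=\frac{\log n}{d},\qquad\theta=\frac{1-\tau}{1+(K-1)\tau}\in(0,1).$$
A *contrast* is a vector $v_i=f(z_i^t)/\sqrt n$, where $f$ is a fixed function with mean $0$ and variance $1$ on $[K]$. Contrasts are approximate eigenvectors of $L(P_t)$ with eigenvalue $\theta$.

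**Windows.** A *window* is a deterministic vector $\beta=(\beta_0,\dots,\beta_t)$ of nonnegative weights summing to one. It may depend on $n$ and on the parameters of the model. Its *length* is $r=1/\max_k\beta_k$, and we write
$$A=\sum_k\beta_kA_{t-k},\qquad\bar P=\sum_k\beta_kP_{t-k}.$$
We use three families as examples:

- *uniform*: $\beta_k=1/r$ for $k<r$;
- *exponential*: $\beta_k=\frac1r(1-\frac1r)^k$ for $k<t$, and $\beta_t=(1-\frac1r)^t$;
- *polynomial*: $\beta_k\propto(1+k/h)^{-p}$, with $h\ge1$ and $p>1$ fixed.

For these examples we assume $t\ge2N+r\log r$, and constants may depend on $p$.

**SC algorithm and error measure.** SC applies a constant-factor approximation of $k$-means to the rows of the matrix formed by the $K$ leading eigenvectors of $L(A)$. The error of its output is $E(\hat\Theta,\Theta_t)=\min_Q\frac1n\|\hat\Theta Q-\Theta_t\|_0$, where $Q$ ranges over permutation matrices. The *spectral risk* of a window is
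$$\mathcal R(\beta)=\|L(A)-L(P_t)\|_{L^2}.$$

## 3 From Spectral Clustering to the tail of the window

The link between clustering and spectral norm is the following special case of [10, Lemma 1], which builds on [12].

**Lemma 1 ([10]).** *If every community at time $t$ has at least $n/(2K)$ nodes, then SC applied to a symmetric matrix $\hat L$ satisfies $E(\hat\Theta,\Theta_t)\lesssim\|\hat L-L(P_t)\|^2$.*

The spectral error splits into a bias $L(\bar P)-L(P_t)$ and a stochastic error $L(A)-L(\bar P)$. The bias is measured by
$$b^2=\sum_{k,l}\beta_k\beta_l\min\big(1,\varepsilon k,\varepsilon l\big).$$
With $\kappa_m=\sum_{k\ge m}\beta_k$, the definition gives, for every integer $m\ge0$,
$$\kappa_m\min(1,\sqrt{\varepsilon m})\le b\le\sum_k\beta_k\min(1,\sqrt{\varepsilon k}).\tag{1}$$
The right-hand side is the quantity used in [10]. The next lemma is proved in Appendix A.2.

**Lemma 2.** *For every window and every contrast $v$,*
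$$\|\bar P-P_t\|_{L^2}\lesssim b,\tag{2}$$
$$\|L(A)v-\theta v\|_{L^2}\lesssim b+\|\beta\|+n^{-1/3},\tag{3}$$
$$b+\|\beta\|\lesssim\mathcal R(\beta)+n^{-1/3}.\tag{4}$$

For the stochastic error, sort the numbers $r\beta_k$ as $1=w_0\ge w_1\ge\dots\ge w_t$. Define the *tail* of the window by
$$T(m)=\sum_{k\ge\lfloor m\rfloor}w_k.$$
Note that $r-m\le T(m)\le r\kappa_m$ for integer $m$. Our central quantity is
$$\Lambda(M)^2=\sup\left\{\frac{q}{(q+T(m_0))(1+T(m_1))}\ :\ m_0+qm_1\le M\right\},\tag{5}$$
where $q\ge1$ and $m_0,m_1\ge0$ are integers.

To interpret (5), consider a star with $q$ leaves in the heaviest snapshot. Suppose its centre has no other edge in the $m_0$ heaviest snapshots, and its leaves have no other edge in the $m_1$ heaviest. This costs a probability of about $e^{-d(m_0+qm_1)}$, so such stars can be expected when $m_0+qm_1<N$. The ratio in (5) is then the order of the star's contribution to the squared norm of the centre's row in $L(A)$.

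Taking $m_1=0$ and $q\to\infty$ shows that $\Lambda(M)^2\ge1/(1+r)$. Moreover,
$$\frac1{1+T(M/2)}\le\Lambda(M)\le\frac1{\sqrt{1+T(M/2)}}.\tag{6}$$
For the lower bound, take $q=1$ and $m_0=m_1=\lfloor M/2\rfloor$. For the upper bound, note that either $m_1\le M/2$, or $q=1$ and $m_0\le M/2$.

Table 1 summarizes the consequences for convergence.

| Window | Critical length | Condition on $\varepsilon_n$ | Status |
|---|---|---|---|
| Uniform or exponential, by the argument of [10] | $O(N)$ | $o(1/\log n)$ | sufficient |
| Uniform | $N/2$ | $o(1/\log n)$ | necessary and sufficient |
| Exponential | $N/(2\log N)$ | $o(\log\log n/\log n)$ | necessary and sufficient |
| Polynomial | $\asymp N^{1-1/p}$ | $o((\log n)^{1/p-1})$ | necessary and sufficient |
| Best window | none | $o(1)$ | necessary and sufficient |

*Table 1. Conditions under which a family contains windows with $\mathcal R(\beta)\to0$.*

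## 4 Spectral concentration of the normalized Laplacian

### 4.1 General windows

The stars described above account for the whole error beyond the usual term $r^{-1/2}$.

**Theorem 1.** *Fix $\eta\in(0,1)$. For every window with $r\le n^{1/4}$, w.h.p.,*
$$\Lambda\big((1-\eta)N\big)\ \lesssim\ \|L(A)-L(\bar P)\|+r^{-1/2}\ \lesssim\ \Lambda\big((1+\eta)N\big).$$
*The upper bound fails with probability at most $n^{-c}$. If $\|\beta\|^2\gtrsim1/r$, the term $r^{-1/2}$ can be deleted.*

Windows with $r>n^{1/4}$ lie well inside the range covered by [10]. The proof is conditional on the labels, so the theorem also holds for deterministic memberships with community sizes $n/K+O(n^{2/3})$.

By (6), convergence is decided by the tail at lag $N/2$.

**Theorem 2.** *Fix $\eta\in(0,1)$, and consider windows with $r\to\infty$, $r\le n^{1/4}$ and $b\to0$.*

1. *If $T((1+\eta)N/2)\to\infty$, then $\mathcal R(\beta)\to0$ and $E(\hat\Theta,\Theta_t)\to0$ in probability.*
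2. *If $T((1-\eta)N/2)$ is bounded, then $\|L(A)-L(P_t)\|$ is w.h.p. bounded away from zero.*
3. *If $T((1-\eta)N/2)\to0$, then $\|\hat\Pi v\|\to0$ in probability for every contrast $v$, where $\hat\Pi$ projects onto the $K$ leading eigenvectors of $L(A)$.*

By (4), the assumptions $r\to\infty$ and $b\to0$ are necessary for $\mathcal R(\beta)\to0$. Part 3 shows that the failure affects the embedding given to $k$-means, and not just the bound of Lemma 1. It holds whether eigenvalues are ranked by value or by modulus.

### 4.2 Classical windows

**Corollary 1.** *The critical lengths of the uniform, exponential and polynomial windows are, respectively,*
$$r_*=\frac N2,\qquad r_*=\frac N{2\log N},\qquad r_*=N^{1-1/p}.$$
*For the first two, the tail condition in part 1 of Theorem 2 holds for some $\eta$ if $\liminf r/r_*>1$, and that in part 3 holds if $\limsup r/r_*<1$. For the third, the same is true when $r/r_*\to\infty$ and $r/r_*\to0$, respectively. Each family contains windows with $\mathcal R(\beta)\to0$ if and only if $\varepsilon_nr_*\to0$.*

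For the uniform window, the stochastic error is of order $r^{-1/2}$ as soon as $\liminf r/r_*>1$. The exponential window has a second transition, at $2r_*$.

**Corollary 2.** *For the exponential window with $r=(a+o(1))N/\log N$ and $a>\frac12$, w.h.p.,*
$$\|L(A)-L(\bar P)\|=r^{-\min\left(\frac12,\ 1-\frac1{2a}\right)+o(1)}.$$

## 5 Optimal windows

### 5.1 Spectral error

A heavier tail lowers $\Lambda$ but raises $b$. The next theorem resolves this trade-off throughout the range of smoothness not covered by the rate of [10].

**Theorem 3.** *Let $t\ge3N$ and $N^{-2}\le\varepsilon\le\frac12$. Then $\inf_\beta\mathcal R(\beta)\asymp\omega$, where the infimum is over all windows and*
$$\omega=\begin{cases}\varepsilon^{1/4}&\text{if }\varepsilon\le N^{-6/5},\\ (\varepsilon^3N)^{3/26}&\text{if }N^{-6/5}\le\varepsilon\le N^{-1},\\ (\varepsilon^4N)^{1/13}&\text{if }N^{-1}\le\varepsilon\le N^{-5/7},\\ \varepsilon^{1/5}&\text{if }\varepsilon\ge N^{-5/7}.\end{cases}$$
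*With $\sigma=\min(1,\sqrt{\varepsilon N})$ and $h=\max(\omega^{-2},\varepsilon N\sigma\omega^{-3})$, this order is attained by the window supported on $0\le k<3N$ with*
$$\beta_k\ \propto\ \mathbf 1\{k<\omega^2/\varepsilon\}+\frac{\omega^{-2}h}{(h+k)^2}+\frac1h.\tag{7}$$

The first term of (7) tracks the communities. The second keeps the leaves of a star from having too small a degree, and the third does the same for its centre. By Lemma 1, SC with this window is consistent whenever $\varepsilon_n\to0$ in this range, using only $O(\log n)$ snapshots.

### 5.2 Clustering error

The experiments in [10] suggest that the best window for clustering differs from the best one in spectral norm. Their clustering rate does in fact remain attainable where Theorem 3 rules out their spectral rate.

**Proposition 1.** *Let $N^{-2}\le\varepsilon\le\frac12$, $t\ge\max(3N,\varepsilon^{-3/2})$ and $r_1=\lceil\varepsilon^{-1/2}\rceil$. For*
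$$A=\frac1{2r_1}\sum_{k<r_1}A_{t-k}+\frac1{2(t+1)}\sum_{k\le t}A_{t-k},$$
*SC satisfies $\mathbb E\,E(\hat\Theta,\Theta_t)\lesssim\sqrt\varepsilon$.*

Here the running mean plays the role of the constant matrix added in regularized SC [1, 11].

## 6 Proofs

### 6.1 Preliminaries

Call the labels *balanced* if all community sizes up to time $t$ are within $n^{2/3}$ of $n/K$. By Hoeffding's inequality, this fails with probability at most $e^{-n^{1/3}}$. For balanced labels, every row of every $P_s$ sums to $d+O(n^{-1/3})$, so
$$\|L(P_t)-P_t/d\|+\|L(\bar P)-\bar P/d\|\lesssim n^{-1/3}.\tag{8}$$
The left-hand side is always bounded, so (8) also holds in $L^2$. For any labels, all edge probabilities lie in $[\tau d/n,Kd/n]$, and the rows of $L(P_t)$ and $L(\bar P)$ have norm $O(n^{-1/2})$.

Write $W=rA=\sum_kw_kX^{(k)}$, where $X^{(k)}$ is the snapshot carrying the sorted weight $w_k$. Then $L(W)=L(A)$. Let $D_i$ be the row sums of $W$, let $D=dr$, and put $W(i,U)=\sum_{j\in U}W_{ij}$.

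In Section 6.2 and Appendix A.1, we condition on balanced labels.

### 6.2 Concentration of the Laplacian: proof of Theorem 1

#### 6.2.1 Upper bound

Since $\Lambda^2\ge1/(1+r)$, we may assume that $r$ exceeds a large constant $r_0$. We first reduce the spectral norm to a maximum over rows, in the spirit of Seginer's theorem for independent entries [16].

**Lemma 3.** *For $r_0\le r\le n^{1/4}$, with probability $1-O(1/n)$, we have $\max_{i,j}W_{ij}\le4$ and*
$$\|L(A)-L(\bar P)\|^2\lesssim\frac1r+\Gamma,\qquad\text{where}\quad\Gamma=\max_{j:\,D_j>0}\ \sum_i\frac{W_{ij}}{D_j}\cdot\frac1{1+D_i}.$$

The proof is in Appendix A.1. To bound $\Gamma$, we need the lower tail of a degree at every scale.

**Lemma 4.** *For $\xi\in(0,1)$ there is $c_\xi>0$ such that, for large $n$, all $i\ne j$ and all integers $m\ge0$,*
$$\mathbb P\big(D_i-W_{ij}<c_\xi T(m)\big)\le e^{-(1-\xi)dm}.$$

*Proof.* We may assume $w_m>0$. Put $u=\log(2/\xi)$ and $s=u/w_m$. For $k<m$, we have $1-e^{-sw_k}\ge1-\xi/2$. For $k\ge m$, concavity gives $1-e^{-sw_k}\ge(1-\xi/2)sw_k/u$. In each snapshot, the edge probabilities involved sum to at least $(1-\xi/2)d$. Hence
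$$\mathbb Ee^{-s(D_i-W_{ij})}\le\exp\big(-(1-\xi)d\,(m+sT(m)/u)\big).$$
Markov's inequality gives the claim with $c_\xi=(1-\xi)d/u$. ∎

Take $\xi=\eta/8$, and set
$$d'=(1-\xi)d,\qquad M_1=(1+\eta/2)N,\qquad M=(1+\eta)N.$$
Then $d'M_1\ge(1+\eta/4)\log n$. Define the *level* of node $i$ as
$$\mu_i=\min\{m\in\mathbb Z_{\ge0}:D_i\ge c_\xi T(m)\},$$
and define $\mu_i^j\ge\mu_i$ in the same way from $D_i-W_{ij}$. The variable $\mu_i^j$ is independent of all edges at $j$. By Lemma 4,
$$\mathbb P(\mu_i\ge x)\le\mathbb P(\mu_i^j\ge x)\le Ce^{-d'x}\qquad(x\in\mathbb R).\tag{9}$$

A node of level at most $r/2$ has $D_i\gtrsim r$. If $r>\log^2n$, then by (9) all nodes have such a level with probability $1-O(1/n)$, and $\Gamma\lesssim1/r$. Assume from now on that $r\le\log^2n$.

*Step 1: the levels at the two ends of an edge.* Let
$$Y_j=\sum_i\frac{W_{ij}}{D_j}\mathbf 1\{\mu_i+\mu_j>M_1\},$$
with $Y_j=0$ if $D_j=0$. Bound $\mu_i$ by $\mu_i^j$, condition on the edges at $j$, and use (9) twice:
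$$\mathbb EY_j\lesssim\mathbb E\min\big(1,e^{-d'(M_1-\mu_j)}\big)\lesssim Ne^{-d'M_1}\le Nn^{-1-\eta/4}.$$
Thus $\max_jY_j\le1/r$, except with probability $O(rNn^{-\eta/4})$.

*Step 2: the total level around a node.* Let $Z_j=\sum_{i\ne j}\zeta_i$, where
$$\zeta_i=\min(W_{ij},4)\,\mu_i^j\,\mathbf 1\{\mu_i^j>r/2\}.$$
We use Finner's inequality [6], as in [7]: if nonnegative functions $f_i$ of independent variables are such that each variable enters at most two of them, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$. It applies to $f_i=e^{d'\zeta_i/16}$, which depends only on edges at $i$.

By convexity, the independence of $W_{ij}$ and $\mu_i^j$, and (9),
$$\mathbb Ef_i^2\le1+\frac{\mathbb EW_{ij}}4\,\mathbb E\big[e^{d'\mu_i^j/2}\mathbf 1\{\mu_i^j>r/2\}\big]\le1+\frac{Cr}ne^{-d'r/4}\le1+\frac Cn.$$
So $\mathbb Ee^{d'Z_j/16}\le C$, and $\max_jZ_j\le32\log n/d'\lesssim N$ with probability $1-O(1/n)$.

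*Step 3: summation.* Fix $j$ with $D_j>0$. In the sum defining $\Gamma$, the nodes with $\mu_i\le r/2$ contribute $O(1/r)$. By Step 1, so do those with $\mu_i+\mu_j>M_1$.

For any other $i$, let $q_i=\lfloor(M-\mu_j)/\mu_i\rfloor$. Then $q_i\ge1$, and $q_i\ge\eta N/(4\mu_i)$ because $\mu_j\le M_1$. The triple $(m_0,m_1,q)=(\mu_j,\mu_i,q_i)$ is admissible in (5), so
$$\frac1{1+D_i}\lesssim\frac1{1+T(\mu_i)}\le\Lambda(M)^2\Big(1+\frac{T(\mu_j)}{q_i}\Big)\lesssim\Lambda(M)^2\Big(1+\frac{D_j\mu_i}N\Big).$$
Multiply by $W_{ij}/D_j$ and sum over these $i$. Since $W_{ij}\le4$, the result is at most $C\Lambda(M)^2(1+Z_j/N)$. Step 2 now gives $\Gamma\lesssim\Lambda(M)^2$, and Lemma 3 concludes.

#### 6.2.2 Lower bound

**Lemma 5 (Stars).** *Let $r\le\log^2n$, $1\le q\le(\log n)^{3/4}$ and $m_0+qm_1\le(1-\eta)N$. Let $U$ be a fixed set of $2\lfloor n/\log^4n\rfloor$ nodes. W.h.p., $U$ contains distinct nodes $j,i_1,\dots,i_q$ such that, for all $l$,*
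$$W_{ji_l}\ge1,\qquad D_j\le q+4dT(m_0)+\tfrac1{\log n},\qquad D_{i_l}\le1+4dT(m_1)+\tfrac1{\log n}.$$
*In particular, row $j$ of $L(A)$ has squared norm at least a constant times the ratio in (5).*

*Proof.* Split $U$ into halves $U_0$ and $U_1$. Call $i\in U_a$ *quiet* if $W(i,U^c)\le4dT(m_a)$. These events are independent.

With probability at least $(1-o(1))e^{-dm_a}$, node $i$ has no edge to $U^c$ in the snapshots $X^{(k)}$ with $k<m_a$. Markov's inequality for the remaining snapshots then shows that $i$ is quiet with probability at least $\frac12e^{-dm_a}$. So w.h.p. the number $n_a$ of quiet nodes in $U_a$ satisfies
$$n_a\ge\frac{ne^{-dm_a}}{4\log^4n}\ge n^{\eta/2}.$$
Condition on edges between $U$ and $U^c$ for which this holds.

Say that a quiet node of $U_0$ *succeeds* if, in $X^{(0)}$, it has exactly $q$ neighbours among the quiet nodes of $U_1$. Successes are independent. Each has probability at most $n_1\alpha_n\le\frac12$, and at least
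$$\binom{n_1}q\Big(\frac{\tau d}n\Big)^q(1-\alpha_n)^{n_1}\ge\frac12\Big(\frac{\tau dn_1}{qn}\Big)^q\ge e^{-dqm_1}n^{-o(1)},$$
since $q\log\log n=o(\log n)$. The expected number of successes is at least $n^{\eta-o(1)}$, so w.h.p. there is one.

Condition on the identity $j$ of the first successful node, and on its $q$ quiet neighbours $i_1,\dots,i_q$. Earlier nodes are conditioned only on failing, which has probability at least $\frac12$. Therefore every edge indicator inside $U$, other than the $q$ edges of the star, has conditional mean at most $2\alpha_n$. The remaining weight between the star's nodes and $U$ has mean $O(q|U|r/n)=O((\log n)^{-5/4})$. It is thus w.h.p. below $1/\log n$. ∎

Choose a triple whose ratio is at least half of $\Lambda((1-\eta)N)^2$. If $m_1\le r/2$, the ratio is at most $2/r$ and there is nothing to prove. Otherwise $r<2N$. Replace $q$ by $\min(q,\lceil r\rceil)$, which loses at most a factor $2$ because $T(m_0)\le r$. Now $q\le\min(2r,2N/r)\le2\sqrt N$, so Lemma 5 applies. The rows of $L(\bar P)$ have norm $O(n^{-1/2})$, and the lower bound follows.

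Finally, suppose $\|\beta\|^2\gtrsim1/r$, that is, $\sum_kw_k^2\gtrsim r$. It suffices to find a row of $L(A)$ with squared norm $\gtrsim1/r$.

- If $r\le\sqrt{\log n}$, use Lemma 5 with $m_0=m_1=0$ and $q=\lceil r\rceil$.
- Otherwise, Chebyshev's inequality gives, w.h.p., $D_1\le2D$ and $\sum_{j,k}w_k^2X_{1j}^{(k)}\gtrsim r$. The part of this sum with $D_j>2D$ has mean $O(1)$, because $\mathbb P(D_j>2D\mid X^{(k)}_{1j}=1)=O(1/r)$. So the first row works. ∎

### 6.3 The threshold: proofs of Theorem 2 and its corollaries

*Proof of Theorem 2.* Part 1 follows from Theorem 1, (6), (2), (8) and Lemma 1.

In parts 2 and 3 we have $r\le N+O(1)$. Apply Lemma 5 with $q=1$ and $m_0=m_1=\lfloor(1-\eta)N/2\rfloor$. It yields a row of $L(A)$ with norm bounded below, which proves part 2.

For part 3, apply the lemma in $K$ disjoint sets. We obtain $K$ disjoint pairs $\{i,j\}$ with $L(A)_{ij}\ge1-o(1)$. Rows of $L(A)$ have norm at most one, so the other entries in these rows are $o(1)$. The principal submatrix on the $2K$ nodes therefore has $K$ eigenvalues equal to $1-o(1)$.

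By interlacing, the $K$ leading eigenvalues of $L(A)$ have modulus $1-o(1)$. Hence, w.h.p.,
$$\|\hat\Pi v\|\le\frac{\|L(A)v-\theta v\|}{1-\theta-o(1)}.$$
This tends to zero in probability by (3), since $\|\beta\|^2\le1/r$. ∎

*Proof of Corollary 1.* For integers $m\le2N$, the uniform window has $T(m)=(r-m)_+$, and the exponential window has $T(m)=r(1-1/r)^m$. For the polynomial window and $N/4\le m\le N$, we have $r\asymp h$ and $T(m)\asymp h^pN^{1-p}$ if $h\le N$, while $r\ge T(m)\gtrsim N$ if $h>N$. Evaluating at $m=(1\pm\eta)N/2$ with $\eta$ small gives the critical lengths.

Suppose $\mathcal R(\beta)\to0$. Then (4) gives $r\to\infty$ and $b\to0$, and (1) with $m=\lfloor r/2\rfloor$ gives $\varepsilon r\to0$. Theorem 2, applied along subsequences, gives $r\gtrsim r_*$. So $\varepsilon r_*\to0$.

Conversely, if $\varepsilon r_*\to0$, choose $r\lesssim N$ above the threshold with $\varepsilon r\to0$. In each family, $\kappa_m\to0$ whenever $m/r\to\infty$. So $b\to0$ by (1), and part 1 of Theorem 2 applies. ∎

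*Proof of Corollary 2.* Put $\gamma=1-1/r$ and let $M\le2N$. The ratios in (5) with $m_1\le r$ are $O(1/r)$. If $m_1>r$, then $\gamma^{m_1}\le1/e$, and the ratio is at most
$$q\gamma^{-m_0-m_1}r^{-2}\le qe^{-(q-1)}\gamma^{-M}r^{-2}\le\gamma^{-M}r^{-2}.$$
It is also at most one. Together with (6), this gives $\Lambda(M)\asymp r^{-1/2}+(1+T(M/2))^{-1}$. Now $T((1\pm\eta)N/2)=r^{1-(1\pm\eta)/(2a)+o(1)}$ and $\|\beta\|^2\gtrsim1/r$. Apply Theorem 1 and let $\eta\to0$. ∎

### 6.4 Optimal windows: proofs of Theorem 3 and Proposition 1

The four cases defining $\omega$ can be written as
$$\omega=\max\Big\{\varepsilon^{1/4},\ \min\big\{\varepsilon^{1/5},(\varepsilon^4N\sigma)^{1/13}\big\}\Big\}.\tag{10}$$

#### 6.4.1 Upper bound

Let $u_k$ be the right-hand side of (7). From $\varepsilon\ge N^{-2}$ and (10), we get $1\le\omega^{-2}\le h\le N$ and $1\le\omega^2/\varepsilon\le N$. So $u$ is decreasing, $1\le u_0\le3$, and $\sum_ku_k\ge\omega^2/\varepsilon$.

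Applying (1) to the three terms of (7) gives
$$b\lesssim\frac\varepsilon{\omega^2}\Big(\frac{\omega^3}\varepsilon+\frac{\min(1,\sqrt{\varepsilon h})}{\omega^2}+\frac{N\sigma}h\Big).$$
The third term in the bracket is at most $\omega^3/\varepsilon$ by the choice of $h$. The same bound holds for the second term:

- If $\omega=\varepsilon^{1/5}$, then $\omega^{-2}=\omega^3/\varepsilon$.
- Otherwise $\omega^{12}\ge\varepsilon^3$ and $\omega^{13}\ge\varepsilon^4N\sigma$, which together give $\varepsilon^3h\le\omega^{10}$.

Hence $b\lesssim\omega$.

For integers $m\le2N$,
$$T(m)\ge\frac13\sum_{m\le k<3N}u_k\gtrsim\frac Nh+\frac{\omega^{-2}h}{h+m}.$$
So, whenever $m_0+qm_1\le2N$, the ratio in (5) is at most a constant times
$$\omega^2\,\frac q{q+N/h}\Big(1+\frac{m_1}h\Big)\le\omega^2\Big(1+\frac{qm_1}N\Big)\le3\omega^2.$$
Thus $\Lambda(2N)\lesssim\omega$. Theorem 1, (2) and (8) give $\mathcal R(\beta)\lesssim\omega+n^{-c}\lesssim\omega$.

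#### 6.4.2 Lower bound

Take any window, and put $x=\mathcal R(\beta)+n^{-1/3}$. Since $n^{-1/3}=o(\omega)$, it suffices to show $x\gtrsim\omega$. We may assume $x\le c_0\varepsilon^{1/5}$ for a small constant $c_0$, since $\omega\le\varepsilon^{1/5}$. By (4), both $b$ and $\|\beta\|$ are $O(x)$, and hence smaller than $\frac12$.

For $m=\lfloor1/(4\|\beta\|^2)\rfloor$, Cauchy–Schwarz gives $\kappa_m\ge\frac12$. Then (1) gives $\varepsilon m\le4b^2$, so
$$x^{-2}\lesssim\|\beta\|^{-2}\lesssim x^2/\varepsilon.$$
This proves $x\gtrsim\varepsilon^{1/4}$, and settles the case $\varepsilon\le N^{-6/5}$.

Now let $\varepsilon>N^{-6/5}$. We have $r\le\|\beta\|^{-2}\lesssim x^2/\varepsilon\le N$. By (1), for every integer $m\ge1$,
$$T(m)\le r\kappa_m\lesssim\frac{x^3}\varepsilon\Big(1+\frac1{\sqrt{\varepsilon m}}\Big).\tag{11}$$
Put $Q=x^3/(\varepsilon\sigma)$. Then
$$1\lesssim x^3/\varepsilon\le Q\le\varepsilon^{-2/5}/\sigma\le N^{12/25+1/10}\le N^{3/5}.$$
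Lemma 5 therefore applies with $\eta=\frac12$ and
$$q=\lceil Q\rceil,\qquad m_0=\lfloor N/4\rfloor,\qquad m_1=\lfloor N/(4q)\rfloor\asymp N/Q.$$
By (11), $T(m_0)\lesssim q$. So w.h.p. some row of $L(A)$ has squared norm $\gtrsim1/(1+T(m_1))$. Since the rows of $L(P_t)$ have norm $O(n^{-1/2})$,
$$x^{-2}\lesssim1+T(m_1)\lesssim\frac{x^3}\varepsilon\Big(1+\sqrt{\frac Q{\varepsilon N}}\Big).$$
Thus either $x^5\gtrsim\varepsilon$ or $x^{10}Q\gtrsim\varepsilon^3N$. The second alternative reads $x^{13}\gtrsim\varepsilon^4N\sigma$. In both cases, (10) gives $x\gtrsim\omega$. ∎

#### 6.4.3 Proof of Proposition 1

This window has $r_1\le r\le2r_1$ and $T(N)\ge r/3$. Theorem 1 and (6) give $\|L(A)-L(\bar P)\|_{L^2}\lesssim\varepsilon^{1/4}$.

By (2), the average of the last $r_1$ matrices $P_s$ is within $O(\varepsilon^{1/4})$ of $P_t$ in $L^2$. For $i\ne j$, the stationary sequence $(P_s)_{ij}$ has mean $d/n$, variance $O(n^{-2})$, and autocorrelation $\varrho^{2k}$ at lag $k$, where $\varrho=1-\varepsilon K/(K-1)$. Bounding the spectral norm by the Frobenius norm, we get
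$$\Big\|\frac1{t+1}\sum_{s\le t}P_s-\frac dn1_n1_n^\top\Big\|_{L^2}\lesssim(\varepsilon t)^{-1/2}+n^{-1/2}\lesssim\varepsilon^{1/4}.$$

The matrix $P'=\frac12(P_t+\frac dn1_n1_n^\top)$ has the form given in Section 2, with the same communities, the same $d$, and another fixed $\tau'\in(0,1)$. By (8) and its analogue for $P'$, we have $\|L(A)-L(P')\|_{L^2}\lesssim\varepsilon^{1/4}$. Lemma 1, applied to $P'$, concludes. ∎

## 7 Conclusion and outlooks

At bounded degree, the logarithmic smoothness conditions for normalized SC come from forgetting too quickly. We have identified the part of the window that controls this effect, located the threshold exactly, and computed the best spectral error that any window can reach.

Several questions remain. We have not described the eigenvectors when $T(N/2)$ is of constant order. Our lower bound over all windows concerns the spectral error, and we do not claim that the clustering rate of Proposition 1 is optimal. It would also be natural to treat unequal expected degrees, and to choose the window from the data.

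## A Proofs

### A.1 Proof of Lemma 3

As in [3, 9, 15], we separate a well-behaved core from a small exceptional set. Let $\bar W=\mathbb EW$. Its entries are at most $KD/n$, and its row sums are $D(1+O(n^{-1/3}))$. By (8), $\|\bar W/D-L(\bar P)\|\lesssim n^{-1/3}\le r^{-1/2}$.

We use two standard facts. First, a sum of independent $[0,1]$-valued variables with mean at most $\nu$ is at least $x$ with probability at most $(e\nu/x)^x$. Second, for a nonnegative matrix $F$,
$$|x^\top Fy|\le\Big(\sum_{i,j}F_{ij}x_i^2\Big)^{1/2}\Big(\sum_{i,j}F_{ij}y_j^2\Big)^{1/2}.\tag{12}$$

We also use the following decomposition, which is [11, Theorem 2.6] with its probability exponent set to $2$.

**Theorem (Le, Levina, Vershynin).** *Let $G$ be an $n\times n$ matrix with independent Bernoulli entries, and let $g=n\max_{i,j}\mathbb EG_{ij}$. With probability at least $1-3n^{-2}$, the set $[n]^2$ has a partition into $\mathcal N,\mathcal I,\mathcal J$ such that:*

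- *$\|(G-\mathbb EG)_{\mathcal N}\|\le C\sqrt g$;*
- *each row of $G_{\mathcal I}$ and each column of $G_{\mathcal J}$ contains at most $64$ ones;*
- *$\mathcal I$ meets at most $n/g$ columns, and $\mathcal J$ meets at most $n/g$ rows.*

Randomized rounding transfers it to the weighted matrix $W$.

**Lemma 6.** *Let $\|x\|_*^2=\sum_i(r+D_i)x_i^2$. With probability $1-O(1/n)$, we have $\max_{i,j}W_{ij}\le4$ and, for all $x,y$,*
$$|x^\top(W-\bar W)y|\lesssim\|x\|\,\|y\|_*+\|x\|_*\|y\|.$$

*Proof.* Let $W'_{ij}=\min(W_{ij},4)$. Since $\bar W_{ij}\lesssim n^{-3/4}$, both $\mathbb P(W_{ij}>4)$ and $\mathbb E(W_{ij}-4)_+$ are $O(n^{-3})$. So $W'=W$ with probability $1-O(1/n)$, and $\|\mathbb EW'-\bar W\|=O(n^{-2})$.

Given $W$, draw independent $G_{ij}\sim\mathrm{Ber}(W'_{ij}/4)$ for $i<j$, and set $G_{ij}=0$ otherwise. Unconditionally, $G$ has independent Bernoulli entries with $g\asymp r$.

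Suppose the decomposition exists. Then $(\mathbb EG)_{\mathcal I}$ and $(\mathbb EG)_{\mathcal J}$ have Frobenius norm at most $\sqrt g$. Applying (12) to $G_{\mathcal I}$ and $G_{\mathcal J}$ gives, for all $x,y$,
$$|x^\top(G-\mathbb EG)y|\lesssim\sqrt r\,\|x\|\|y\|+\|x\|\Big(\sum_{i,j}G_{ij}y_j^2\Big)^{1/2}+\|y\|\Big(\sum_{i,j}G_{ij}x_i^2\Big)^{1/2}.$$
If it does not exist, the left-hand side is still at most $n\|x\|\|y\|$.

By Markov's inequality, with probability at least $1-3/n$ over $W$, the conditional probability that the decomposition fails is at most $1/n$. Fix such a $W$. Take expectations over $G$ in the display, using Jensen's inequality on both sides. This proves the required bound for the upper triangle of $W'-\mathbb EW'$. Adding the transpose concludes. ∎

**Lemma 7.** *If $r_0$ is large enough, then with probability $1-O(1/n)$:*

1. *every set $U$ with $|U|\le2n/r^2$ satisfies $\sum_{i,j\in U}W_{ij}\le12|U|$;*
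2. *the set $S=\{i:D_i<D/2\}$ has at most $n/r^2$ elements.*

*Proof.* The probability that some set of size $u\le2n/r^2$ violates the first claim is at most
$$(en/u)^u(Cru/n)^{6u}\le(C'u^2/n^2)^u.$$
For large $r_0$, these terms sum to $O(n^{-2})$.

For the second claim, let $U$ have size $u=\lceil n/r^2\rceil\ge\sqrt n$. The variables $W(i,U^c)$, $i\in U$, are independent, with means at least $0.9D$. By Chernoff's bound, each is below $D/2$ with probability at most $e^{-cr}$. Hence $\mathbb P(|S|\ge u)\le(er^2e^{-cr})^u\le e^{-u}$. ∎

We now prove Lemma 3 on the events of Lemmas 6 and 7. Write $L=L(W)$ and $V=S^c$. Blocks of $L$ are padded with zeros.

**The core.** Let $a_i=\sqrt{D/D_i}$ on $V$ and $a_i=0$ on $S$, and put $H=\mathrm{diag}(a)$. Then $L_{VV}=HWH/D$. For a unit vector $x$, we have $\|Hx\|\le\sqrt2$ and $\|Hx\|_*^2\le2r+D$. Lemma 6 gives
$$\|H(W-\bar W)H\|/D\lesssim r^{-1/2}.$$
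The bound on the entries of $\bar W$ gives $\|H\bar WH-\bar W\|_F/D\lesssim\|a-1_n\|/\sqrt n$.

To bound $\|a-1_n\|$, put $x_i=\min(1,D_i/D-1)$ and $Z=\sum_ix_i(D_i-D)$. Then
$$|a_i-1|\le2|x_i|,\qquad D\|x\|^2\le Z,\qquad\sum_iD_ix_i^2\le2Z.$$
Lemma 6 applied to the pair $(1_n,1_n)$ gives $\|1_n\|_*^2\lesssim nr+\sqrt n\|1_n\|_*$, so $\|1_n\|_*^2\lesssim nr$. Applied to the pair $(x,1_n)$, it gives
$$Z\lesssim\|x\|\sqrt{nr}+\|x\|_*\sqrt n+rn^{-1/3}\sqrt n\,\|x\|\lesssim\sqrt{nZ}.$$
Thus $Z\lesssim n$ and $\|a-1_n\|^2\lesssim n/r$. We conclude that $\|L_{VV}-\bar W/D\|\lesssim r^{-1/2}$.

**The exceptional set.** Assume $S\ne\emptyset$, and let $S'=S\cup\{j:W(j,S)>12\}$. We have $|S'|\le2|S|$. Otherwise, $S$ together with $|S|$ further nodes of $S'$ would violate the first claim of Lemma 7.

The nonnegative matrix $L-L_{VV}$ is bounded entrywise by $L_{S'S'}+L_{S,S'^c}+L_{S'^c,S}$. By (12),
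$$\|L_{S,S'^c}\|^2\le\max_{j\notin S'}\frac{W(j,S)}{D_j}\le\frac{24}D.$$

By Lemma 7, every nonempty subset of $S'$ contains a node with weight at most $12$ to that subset. Removing such nodes one at a time orders $S'$ so that each node has weight at most $12$ to the later ones. Let $F$ be the upper triangular part of $W_{S'S'}$ in this order. Then $\sum_jF_{ij}\le\min(12,D_i)$. For unit vectors $x,y$, omitting isolated nodes,
$$\Big|\sum_{i,j}\frac{F_{ij}x_iy_j}{\sqrt{D_iD_j}}\Big|\le\Big(\sum_{i,j}F_{ij}\frac{1+D_i}{D_i}x_i^2\Big)^{1/2}\Big(\sum_{i,j}\frac{W_{ij}\,y_j^2}{D_j(1+D_i)}\Big)^{1/2}\le\sqrt{13\,\Gamma}.$$
So $\|L_{S'S'}\|\le2\sqrt{13\,\Gamma}$, which completes the proof. ∎

### A.2 Proof of Lemma 2

Here the labels are random.

**Bias in norm.** The entry $(P_{t-k}-P_t)_{ij}$ has modulus at most $\alpha_n$, and vanishes unless $i$ or $j$ moved during the last $k$ steps. Expanding the square gives $\mathbb E(\bar P-P_t)_{ij}^2\le2\alpha_n^2b^2$. Summing over $i,j$ proves (2).

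**Bias along a contrast.** The function $f$ is an eigenfunction of the label chain, with eigenvalue $\varrho=1-\varepsilon K/(K-1)\in[0,1]$. Given the trajectory of node $i$, the quantity $\sqrt n(P_{t-k}v)_i$ is a sum of $n$ independent terms of size $O(1/n)$. Its conditional mean is $d\theta\varrho^kf(z_i^{t-k})+O(1/n)$.

Therefore $\sqrt n(\theta v-\bar Pv/d)_i$ is within $O(n^{-1/2})$ in $L^2$ of $\theta R_i$, where
$$R_i=\sum_k\beta_k\big(f(z_i^t)-\varrho^kf(z_i^{t-k})\big).$$
By stationarity,
$$\mathbb ER_i^2=\sum_{k,l}\beta_k\beta_l\big(1-\varrho^{2\min(k,l)}\big)\asymp b^2.$$
Hence
$$cb-Cn^{-1/2}\le\|\bar Pv/d-\theta v\|_{L^2}\le Cb+Cn^{-1/2}.\tag{13}$$
Taking the window $\beta_0=1$ and using (8) also gives
$$\|L(P_t)v-\theta v\|_{L^2}\lesssim n^{-1/3}.\tag{14}$$

**Noise along a contrast.** Put $g_i=\sqrt{D_i/D}$ and $v'_i=g_iv_i$. Since $\|L(A)\|\le1$ and $|1-g_i|\le|1-g_i^2|$,
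$$\|L(A)(v-v')\|\le\|v\|_\infty\Big(\sum_i(1-g_i^2)^2\Big)^{1/2}.$$
Since $|(Wv)_i|\le D_i\|v\|_\infty$, coordinate $i$ of $L(A)v'-Wv/D$ has modulus at most $\|v\|_\infty g_i|1-g_i|\le\|v\|_\infty|1-g_i^2|$.

Given the labels, both $g_i^2$ and $\sqrt n(Wv)_i/D$ have variance $O(\|\beta\|^2)$. Their conditional means are within $O(n^{-1/3})$ in $L^2$ of $1$ and $\sqrt n(\bar Pv)_i/d$, respectively. As $\|v\|_\infty\lesssim n^{-1/2}$, we obtain
$$\|L(A)v-\bar Pv/d\|_{L^2}\lesssim\|\beta\|+n^{-1/3}.\tag{15}$$
Now (13) and (15) give (3). Combined with (14), they also give $b\lesssim\mathcal R(\beta)+\|\beta\|+n^{-1/3}$.

**Lower bound on the noise.** Given the labels and $X_{1j}^{(k)}=1$, both $D_1$ and $D_j$ have mean at most $1+KD$. The function $(x,y)\mapsto1/(xy)$ is convex on $(0,\infty)^2$, so Jensen's inequality gives
$$\mathbb E\sum_jL(A)_{1j}^2\ge\sum_{j\ne1}\sum_kw_k^2\,\mathbb E\frac{X_{1j}^{(k)}}{D_1D_j}\gtrsim\frac{\sum_kw_k^2}{(1+KD)^2}\gtrsim\|\beta\|^2.$$
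The first row of $L(P_t)$ has norm $O(n^{-1/2})$. Hence $\|\beta\|\lesssim\mathcal R(\beta)+n^{-1/2}$, and (4) follows. ∎
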